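# A Short Proof of the Convex Solution to Four-Block Discrete-Time Mixed $\mathcal H_2/\mathcal H_\infty$ Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the discrete-time mixed $\mathcal H_2/\mathcal H_\infty$ problem with the closed-loop poles confined to $|z|<\delta<1$ and the norm bound imposed on $|z|=\delta$. Sznaier and Rotstein showed that it is solved, to any prescribed accuracy, by one finite-dimensional convex program followed by one unconstrained $\mathcal H_\infty$ problem. Their proof rests on an extension theorem of Rotstein and Sideris. We give a short proof of both results in the same setting: the problem is feasible, it is in standard four-block form, and the two Riccati equations defining the program have stabilizing solutions. The main step is a single orthogonal projection in a finite-dimensional space. It produces a stable rational solution, whether or not the constraint is active.

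## 1. Introduction

Mixed $\mathcal H_2/\mathcal H_\infty$ control seeks the best nominal noise rejection compatible with a given margin of robust stability. A plant has a robustness channel $w_\infty\to\zeta_\infty$ and a performance channel $w_2\to\zeta_2$, with closed-loop transfer matrices $T$ and $V$. One looks for an internally stabilizing controller that minimizes $\|V\|_2$ subject to $\|T\|_\infty\le1$.

Bernstein and Haddad [1] and Khargonekar and Rotea [8] minimized an upper bound on this cost. The true cost was treated by Sznaier [15] for SISO systems, and by Sznaier and Rotstein [16] for four-block systems (see also [13]). Their main result, [16, Theorem 2], optimizes the first $N$ coefficients of the Youla parameter under a constraint $\bar\sigma(W)\le1$ and then appends a rational tail. Scherer [14] and Hindi, Hassibi and Boyd [7] obtained convergent approximations from different convex programs.

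The difficult step in [16] is quoted from Rotstein and Sideris [12]: an admissible tail exists exactly when $\bar\sigma(W)\le1$. This concerns a four-block distance problem whose order grows with $N$. When the constraint is active, that problem must be solved at its optimal level. There are three standard approaches to such problems.

- All-pass embedding [6] gives rational solutions, and uses descriptor systems for the optimal case.
- The operator distance formula [2], [11] gives a solution in $\mathcal H_\infty$. Rationality, and the reduction of an infinite operator to $W$, need further arguments.
- The matrix inequality method [5] is elementary, but works with strict inequalities. Its conditions would also have to be reduced to the one on $W$.

The proof below uses none of these theories. We take a window of $N$ consecutive inputs, together with the initial state, as a new state $s$. As the window slides, the two Riccati equations say that $|s|^2$ and $|Ws|^2$ are storage functions, and the constraint says that the first dominates the second. One projection then gives a realization of the tail. No enlarged Riccati equation is solved, and $\bar\sigma(W)=1$ is not a separate case.

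Several ingredients are borrowed. Section 3.1 follows [15], [16]. The reading of Riccati solutions as extremal energies is due to Willems [17]. Lemma 4 is a form of Parrott's lemma [10], and we include its proof. Obtaining a whole realization from one matrix completion is the idea behind [5], and Megretski's treatment of Hankel approximation [9] is in a similar spirit. The use of a defect space as state space comes from commutant lifting [3], [4]. The contribution here is the sliding-window argument that combines them in Theorem 1.

## 2. Preliminaries

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm, $\bar\sigma$ for the largest singular value and $\|\cdot\|_F$ for the Frobenius norm. $\mathcal H_\infty$ consists of the functions $Q(z)=\sum_{i\ge0}Q_iz^{-i}$, with real matrix coefficients, that are bounded and analytic in $|z|>1$. We put $\|Q\|_2^2=\sum_i\|Q_i\|_F^2$ and $Q^\sim(z)=Q^T(1/z)$.

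For $0<\delta\le1$, $\mathcal{RH}_{\infty,\delta}$ is the space of proper real rational matrices with poles in $|z|<\delta$, with norm $\|Q\|_{\infty,\delta}=\sup_{|z|=\delta}\bar\sigma(Q(z))$. The subscript is dropped when $\delta=1$. The substitution $\hat Q(z)=Q(\delta z)$ maps $\mathcal{RH}_{\infty,\delta}$ isometrically onto $\mathcal{RH}_\infty$, and $\hat Q_i=\delta^{-i}Q_i$. A square matrix is *stable* if its eigenvalues lie in $|z|<1$.

### 2.2. Problem Transformation

The Youla parametrization writes the closed loops as
$$T=T_{11}+T_{12}QT_{21},\qquad V=V_{11}+V_{12}QV_{21}.$$

**Problem 1.** Find $\mu=\inf\{\|V\|_2:\ Q\in\mathcal{RH}_\infty,\ \|T\|_\infty\le1\}$.

**Problem 2.** For $0<\delta<1$ and $T_{ij},V_{ij}\in\mathcal{RH}_{\infty,\delta}$, find
$$\mu_\delta=\inf\{\|V\|_2:\ Q\in\mathcal{RH}_{\infty,\delta},\ \|T\|_{\infty,\delta}\le1\}.$$

Problem 2 ranges over the closed loops with poles in $|z|<\delta$, and any Youla parametrization of them gives the same $\mu_\delta$. For $\delta$ near 1, the parametrization of Problem 1 is one of these.

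The convex program of [16] is defined from the following data.

**(A1) Four-block form.** There is $G(z)=D+C(zI-A)^{-1}B$, with $A$ stable, such that for all $Q$
$$\|T\|_{\infty,\delta}=\|E(\hat Q)\|_\infty,\qquad\text{where}\quad E(Q)=G+\begin{bmatrix}0&0\\0&Q^\sim\end{bmatrix}.$$

This is the usual form obtained by taking $\hat T_{12}$ inner and $\hat T_{21}$ co-inner [16, Remark 1 and step 3(a)]. We split inputs and outputs conformally, as $w=(w^a,w^b)$ and $e=(e^a,e^b)$. Let $C_a,D_r$ be the $a$-rows of $C,D$, and let $B_a,D_c$ be the $a$-columns of $B,D$. The $a$-parts may be empty.

**(A2) Riccati solutions.** There are $X>0$ and $Y\ge0$ with
$$X=AXA^T+BB^T+LS_XL^T,\qquad Y=A^TYA+C^TC+F^TS_YF,\tag{1}$$
where
$$S_X=I-D_rD_r^T-C_aXC_a^T>0,\qquad L=(AXC_a^T+BD_r^T)S_X^{-1},$$
$$S_Y=I-D_c^TD_c-B_a^TYB_a>0,\qquad F=S_Y^{-1}(B_a^TYA+D_c^TC),$$
and $A+LC_a$ and $A+B_aF$ are stable.

**Remark 1.** These are equations (10) of [16], with the stabilizing solutions understood. The bounded real lemma [18, Ch. 21] states that, for stable $A$, such a $Y\ge0$ exists if $\|D_c+C(zI-A)^{-1}B_a\|_\infty<1$. By transposition, such an $X\ge0$ exists if the $a$-rows of $G$ have norm less than 1. By (1), $X$ dominates the controllability Gramian. Since $Q$ changes neither the $a$-rows nor the $a$-columns, (A2) holds for a minimal realization whenever $\|E(Q)\|_\infty<1$ for some $Q$.

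## 3. Problem Solution

We proceed in three steps: (i) reduce the cost to a finite horizon (Lemmas 1 and 2); (ii) express the constraint exactly on that horizon (Theorem 1); and (iii) combine the two (Theorem 2).

### 3.1. The Modified Problem

**Lemma 1.** *Suppose that $\|T\|_\infty<1$ for some $Q_s\in\mathcal{RH}_\infty$. Then Problem 2 is strictly feasible for $\delta$ near 1, $\mu_\delta\ge\mu$, and $\mu_\delta\to\mu$ as $\delta\to1$.*

*Proof.* The maximum modulus principle gives $\mu_\delta\ge\mu$. Let $Q$ be feasible for Problem 1 and let $0<\lambda<1$. The parameter $(1-\lambda)Q+\lambda Q_s$ gives $\|T\|_\infty<1$. Being rational, it lies in $\mathcal{RH}_{\infty,\delta}$ and gives $\|T\|_{\infty,\delta}<1$ for all $\delta$ near 1. Its cost therefore bounds $\limsup\mu_\delta$. Let $\lambda\to0$ and take the infimum over $Q$. $\square$

Let $m_2$ be the number of rows of $V$, and put
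$$K=\|V_{11}\|_{\infty,\delta}+\|V_{12}\|_{\infty,\delta}\|V_{21}\|_{\infty,\delta}(1+\|G\|_\infty).$$

**Lemma 2.** *Under (A1), every $Q$ feasible for Problem 2 satisfies $\sum_{k\ge N}\|V_k\|_F^2\le m_2K^2\delta^{2N}$.*

*Proof.* Feasibility gives $\|\hat Q\|_\infty\le1+\|G\|_\infty$, so $\|\hat V\|_\infty\le K$. By Parseval's identity, $\sum_k\delta^{-2k}\|V_k\|_F^2\le m_2K^2$. $\square$

### 3.2. The $\mathcal H_\infty$ Constraint

Fix $N\ge1$ and $Q_F=\sum_{i<N}Q_iz^{-i}$. Given $s=(\xi,w_0,\dots,w_{N-1})$, set $x_0=X^{1/2}\xi$ and, for $0\le t<N$,
$$x_{t+1}=Ax_t+Bw_t,\qquad e_t=Cx_t+Dw_t+\begin{bmatrix}0\\ \sum_{j=t}^{N-1}Q_{j-t}^Tw_j^b\end{bmatrix}.\tag{2}$$
Define the matrix $W=W(Q_0,\dots,Q_{N-1})$ by
$$Ws=(Y^{1/2}x_N,\ e_0,\dots,e_{N-1}).$$
It is affine in the $Q_i$. Up to the order of rows and columns, it is the matrix of [16, Theorem 1], where $Q$ carries the opposite sign and $D_{bb}$ is absorbed into $Q_0$.

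A change of state coordinates makes $X=I$ without changing $\bar\sigma(W)$. We assume this in the proofs, so that $\xi=x_0$.

**Lemma 3.** *Assume (A2), with $X=I$. Write $x^+=Ax+Bw$ and $g=Cx+Dw$. Then*
$$|x^+|^2+|g^a|^2\le|x|^2+|w|^2\qquad\text{for all }x,w,\tag{3}$$
$$|Y^{1/2}x^+|^2+|g|^2\le|Y^{1/2}x|^2+|w|^2\qquad\text{if }w^b=0.\tag{4}$$
*Every state is the end of a square-summable past trajectory with equality in (3) at each step. It is also the start of a square-summable future trajectory with $w^b=0$ and equality in (4) at each step.*

*Proof.* By (1), the right side of (4) minus the left side is $(w^a-Fx)^TS_Y(w^a-Fx)$. The feedback $w^a=Fx$ makes this zero and is stabilizing.

Next let $M=\begin{bmatrix}A&B\\C_a&D_r\end{bmatrix}$. By (1),
$$I-MM^T=\begin{bmatrix}L\\-I\end{bmatrix}S_X\begin{bmatrix}L^T&-I\end{bmatrix}\ge0,$$
so $M$ is a contraction, which is (3). Given $x^+$, the vector $p=(x^+,L^Tx^+)$ satisfies $MM^Tp=p$. Hence $(x,w)=M^Tp$ leads to $x^+$ with equality in (3). Since $x=(A+LC_a)^Tx^+$, repeating this step backwards gives a geometrically decaying trajectory. $\square$

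**Lemma 4 (Parrott).** *Let $q$ be a positive semidefinite quadratic form on $\mathbb R^k$. Let $\Phi,\Psi$ be matrices with $|\Phi h|^2\le q(h)$ for $h\in\ker\Psi$. Then there is a matrix $\Theta$ with $|\Phi h+\Theta\Psi h|^2\le q(h)$ for all $h$.*

*Proof.* Write $q(h)=|Jh|^2$, and let $P$ be the orthogonal projection onto $J(\ker\Psi)$. There is a linear map $\Pi:\mathbb R^k\to\ker\Psi$ that fixes $\ker\Psi$ pointwise and satisfies $J\Pi=PJ$: choose preimages on a basis of a complement. Then $\Phi\Pi-\Phi$ vanishes on $\ker\Psi$, so it equals some $\Theta\Psi$. Finally, $|\Phi\Pi h|\le|J\Pi h|=|PJh|\le|Jh|$. $\square$

We can now prove the criterion of [12], with a rational tail.

**Theorem 1.** *Let $A$ be stable and assume (A2). The following are equivalent.*

*(a) $\|E(Q_F+z^{-N}Q_R)\|_\infty\le1$ for some $Q_R\in\mathcal H_\infty$.*

*(b) $\bar\sigma(W)\le1$.*

*(c) The bound in (a) holds for some $Q_R\in\mathcal{RH}_\infty$ of McMillan degree at most $\dim s$.*

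*Proof.* Clearly (c) implies (a).

**(a) implies (b).** Given $s$, attach the past trajectory of Lemma 3 at $x_0$ and the future trajectory at $x_N$. This gives a square-summable trajectory on $\mathbb Z$, so $(Gw)_t=Cx_t+Dw_t$. Let $e=E(Q_F+z^{-N}Q_R)w$, where $z$ acts as the forward shift.

The parameter does not affect $e^a$. Since $w^b_t=0$ for $t\ge N$, the output $e_t$ is given by (2) for $0\le t<N$, and by $Cx_t+Dw_t$ for $t\ge N$. Summing the equalities of Lemma 3 gives
$$\sum_{t<0}(|w_t|^2-|e_t^a|^2)=|x_0|^2,\qquad\sum_{t\ge N}(|w_t|^2-|e_t|^2)=-|Y^{1/2}x_N|^2.$$
Hence $0\le\sum_{t\in\mathbb Z}(|w_t|^2-|e_t|^2)\le|s|^2-|Ws|^2$.

**(b) implies (c).** *Step 1: slide the window.* Given $s$ and one more input $w_N$, put $s^+=(x_1,w_1,\dots,w_N)$. Inequality (3) at time 0 gives
$$|s^+|^2+|e_0^a|^2\le|s|^2+|w_N|^2.\tag{5}$$
If $w_N^b=0$, the new input adds nothing to the sums in (2), so
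$$Ws^+=\big(Y^{1/2}(Ax_N+Bw_N),\ e_1,\dots,e_{N-1},\ Cx_N+Dw_N\big).$$
Inequality (4) at time $N$ then gives
$$|Ws^+|^2+|e_0|^2\le|Ws|^2+|w_N|^2\qquad\text{if }w_N^b=0.\tag{6}$$

*Step 2: project.* By (b), $I-W^TW=\Delta^T\Delta$ for a matrix $\Delta$ with at most $\dim s$ rows. Introduce a free vector $\eta^+$, and for $h=(s,w_N,\eta^+)$ put
$$q(h)=|s|^2+|w_N|^2-|s^+|^2-|e_0^a|^2+|\Delta s^++\eta^+|^2.$$
By (5), $q\ge0$. If $\eta^+=0$ and $w_N^b=0$, then (6) gives
$$q(h)=|s|^2+|w_N|^2-|Ws^+|^2-|e_0^a|^2\ \ge\ |\Delta s|^2+|e_0^b|^2.$$
Apply Lemma 4 with $\Phi h=(\Delta s,e_0^b)$ and $\Psi h=(\eta^+,w_N^b)$. It provides a matrix $\Theta$, whose blocks we name by
$$\begin{bmatrix}\eta\\v\end{bmatrix}=\Theta\Psi h=\begin{bmatrix}A_R^T&C_R^T\\B_R^T&D_R^T\end{bmatrix}\begin{bmatrix}\eta^+\\w_N^b\end{bmatrix},$$
such that, for all $h$,
$$|s^+|^2+|\Delta s+\eta|^2+|e_0^a|^2+|e_0^b+v|^2\ \le\ |s|^2+|\Delta s^++\eta^+|^2+|w_N|^2.\tag{7}$$
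By adding its instances for real and imaginary parts, (7) also holds for complex $h$.

*Step 3: read off the tail.* Put $Q_R(z)=D_R+C_R(zI-A_R)^{-1}B_R$. Let $|z|=1$, with $z^{-1}$ not an eigenvalue of $A_R$, and let $u$ be any complex input vector. Choose
$$w_t=z^tu,\qquad x_0=(zI-A)^{-1}Bu,\qquad\eta^+=(z^{-1}I-A_R^T)^{-1}C_R^Tw_N^b.$$
Then
$$s^+=zs,\qquad \eta^+=z\eta,\qquad e_0=E(Q_F)(z)u,\qquad v=z^NQ_R^\sim(z)u^b.$$
The first two terms on each side of (7) cancel, leaving
$$|E(Q_F+z^{-N}Q_R)(z)\,u|\le|u|.$$
Thus $Q_R$ is bounded on the unit circle off a finite set. It therefore has no pole on the circle, and the bound holds on the whole circle.

Finally, (7) with $s=0$ and $w_N=0$ gives $|A_R^T\eta^+|\le|\eta^+|$. So $Q_R$ has no pole in $|z|>1$ either. $\square$

This tail already meets the constraint, which is all that the cost estimate needs. However, [16] specifies the tail as a *minimizer*, so we also check that a rational minimizer exists.

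**Lemma 5.** *For any $G\in\mathcal{RH}_\infty$ and any $Q_F$, the infimum $\gamma_0$ of $\|E(Q_F+z^{-N}Q_R)\|_\infty$ over $Q_R\in\mathcal{RH}_\infty$ is attained.*

*Proof.* For $\gamma>\gamma_0$, Remark 1 lets us apply Theorem 1 to $Q_F/\gamma$ and a minimal realization of $G/\gamma$. This gives tails that achieve the bound $\gamma$ and have degree at most a fixed $d$. They stay bounded in $\mathcal H_\infty$ as $\gamma\downarrow\gamma_0$, so a sequence of them has a weak-* limit, which achieves the bound $\gamma_0$.

The coefficients converge, so all minors of order $d+1$ in the Hankel matrix of the limit vanish. By Kronecker's theorem, a series whose Hankel matrix has finite rank is rational. The limit therefore lies in $\mathcal{RH}_\infty$. $\square$

### 3.3. Controller Design

The truncated cost of [16] is
$$J_N(Q_0,\dots,Q_{N-1})=\Big(\sum_{k<N}\|V_k\|_F^2\Big)^{1/2},\qquad V_k=V_{11,k}+\sum_{i+j+l=k}V_{12,i}Q_jV_{21,l}.$$

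**Theorem 2 (Sznaier and Rotstein).** *Let Problem 2 be feasible, and assume (A1) and (A2). Let $\epsilon>0$, and let $N\ge1$ satisfy $m_2K^2\delta^{2N}\le\epsilon^2$. Then the finite-dimensional convex program*
$$\min\ J_N(Q_0,\dots,Q_{N-1})\quad\text{subject to}\quad\bar\sigma\big(W(Q_0,\delta^{-1}Q_1,\dots,\delta^{-(N-1)}Q_{N-1})\big)\le1\tag{8}$$
*has a solution. For any solution, put $Q_F=\sum_{i<N}Q_iz^{-i}$. Then*
$$\min_{Q_R\in\mathcal{RH}_{\infty,\delta}}\ \|T_{11}+T_{12}Q_FT_{21}+z^{-N}T_{12}Q_RT_{21}\|_{\infty,\delta}\tag{9}$$
*has a solution. For any such $Q_R$, the parameter $Q^o=Q_F+z^{-N}Q_R$ is feasible for Problem 2, and its closed loop $V^o$ satisfies*
$$\mu_\delta\le\|V^o\|_2\le\sqrt{\mu_\delta^2+\epsilon^2}\le\mu_\delta+\epsilon.$$

*Proof.* By (A1) and Theorem 1, the feasible points of (8) are exactly the first $N$ coefficients of the parameters feasible for Problem 2. So the feasible set is nonempty. Since $J_N\le\|V\|_2$, the value $\nu$ of (8) is at most $\mu_\delta$.

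Both $W$ and the $V_k$ are affine in the $Q_i$, so (8) is convex. Its feasible set is closed. It is also bounded, because each $\delta^{-i}Q_i^T$ is a block of $W$ up to an additive constant. Hence $\nu$ is attained.

After the substitution $z\mapsto\delta z$, Lemma 5 shows that (9) is attained, and Theorem 1 shows that its value is at most 1. Thus $Q^o$ is feasible, and Lemma 2 gives
$$\mu_\delta^2\le\|V^o\|_2^2=\nu^2+\sum_{k\ge N}\|V_k^o\|_F^2\le\mu_\delta^2+\epsilon^2.\qquad\square$$

**Remark 2.** Estimate (7) of [16] calls for $m_2K^2\delta^{2N}\le\epsilon^2(1-\delta^2)$. Every such horizon is covered by Theorem 2. The factors $\delta^{-i}$ in (8) make explicit the change of variable in step 3(a) of the algorithm in [16].

**Remark 3.** Suppose, as in [16], that Problem 1 is strictly feasible and that (A1) holds along a sequence $\delta_i\to1$. By Lemma 1 and Remark 1, Theorem 2 applies for large $i$, using minimal realizations. The resulting closed loops are feasible for Problem 1, and their costs tend to $\mu$ if $\epsilon_i\to0$.

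## 4. A Simple Example

We follow the construction of Theorem 1 in a case where the constraint is active. Take the scalar function $G=1/(2z)$, with empty $a$-parts, and $N=1$. With $A=D=0$, $B=1$ and $C=1/2$, we have $X=1$, $Y=1/4$ and
$$W=\begin{bmatrix}0&1/2\\1/2&Q_0\end{bmatrix}.$$
The constraint is $|Q_0|\le3/4$. Take $Q_0=3/4$. A tail is needed, since $\|G+Q_0\|_\infty=5/4$.

Here $I-W^TW$ has rank one, and we can take $\Delta s=\kappa(2x_0-w_0)$ with $\kappa=\sqrt3/4$. Then
$$q=x_0^2+\big(\kappa(2w_0-w_1)+\eta^+\big)^2.$$
The projection $\Pi$ sets $w_1$ and $\eta^+$ to zero, keeps $x_0$, and adds $r=(\eta^+/\kappa-w_1)/2$ to $w_0$. Hence $\eta=-\kappa r$ and $v=3r/4$. Setting $\eta^+=z\eta$ gives $r=-w_1/(2+z)$, so
$$E(Q_0+z^{-1}Q_R)=\frac1{2z}+\frac34-\frac{3z}{4(2+z)}=\frac{1+2z}{z(2+z)}.$$
This has modulus one on the unit circle.

## 5. Conclusions

Under the hypotheses that define the convex program of [16], its main theorem follows from two one-step energy inequalities and a projection. Equality in these inequalities shows that $\bar\sigma(W)\le1$ is necessary. Applying them at the two ends of a sliding window shows that it is sufficient and gives a rational tail. The bounded real lemma is needed only to verify (A2), and weak-* compactness and Kronecker's theorem only to show that (9) is attained.

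The design method itself is unchanged. In particular, the bound on the controller order still grows with $N$, so model reduction may be needed in practice.
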